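\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{informal}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\pd}{\phi_{\mathrm d}}
\newcommand{\ps}{\phi_{\mathrm s}}

\title{Uniform Approximation of Multi-Dimensional CDFs\\ with Sample Complexity Subexponential in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castiglioni, Lunghi and Marchesi showed that an $n$-dimensional cumulative distribution function (CDF) can be learned to uniform error $\epsilon$ on a grid of resolution $1/K$ from $\epsilon^{-3}\log(K/\delta)^{O(n)}$ one-bit observations. They asked whether an exponential dependence on $n$ is required. We show that it is not: for every $\kappa>2/9$, it suffices to have $\exp(n^{\kappa}\log(n/\epsilon)^{O(1)})\log(K/\delta)$ observations. Our algorithm also meets the earlier bound for all parameters, and it works for adversarially chosen samples. The exponent $2/9$ is below the exponent $1/3$ known for learners that may ask arbitrary statistical queries.
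\end{abstract}

\section{Introduction}

A learner faces an unknown distribution $\mathcal D$ on $[0,1]^n$. In round $t$ it chooses a point $y_t$ and sees only the bit $\I[X_t\le y_t]$, where $X_t\sim\mathcal D$ is a fresh sample and the comparison is component-wise. It must estimate the CDF of $\mathcal D$ at all points simultaneously. An intermediary who posts prices to $n$ agents, and only learns whether all of them accept, is in exactly this position.

Castiglioni, Lunghi and Marchesi \cite[Theorem 3.1]{CLM} proved that $\epsilon^{-3}\log(K/\delta)^{O(n)}$ rounds give error $\epsilon$ on the grid $\mathcal G_K=\{0,1/K,\dots,1\}^n$ with probability $1-\delta$. This is nearly optimal for constant $n$, and it has since been used for regret minimization \cite{CLM2}. When $n$ grows, however, the bound is exponential even at constant accuracy. Their first open problem asks whether this can be avoided. We answer that question.

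\begin{informal}[see Theorem~\ref{thm:main}]
For every $\kappa>2/9$, the CDF of any distribution on $[0,1]^n$ can be estimated within $\epsilon$ on all of $\mathcal G_K$, with probability $1-\delta$, from
\[\exp\big(n^{\kappa}\log(n/\epsilon)^{O_\kappa(1)}\big)\cdot\log(K/\delta)\]
one-bit queries.
\end{informal}

\paragraph{Relation with Statistical Queries and Set Disjointness}
For $K=1$ the task is to estimate the probabilities of all monotone conjunctions. With arbitrary statistical queries, this is equivalent to agnostic learning of conjunctions \cite{GHRU}. The best published bound for that problem is $\exp(n^{1/3}\operatorname{polylog}(n/\epsilon))$, due to Diakonikolas, Kane and Ren \cite{DKR} (see also Chen, Patel and Servedio \cite{CPS}). Any $T$ one-bit queries can be simulated, up to failure probability $\delta$, by $T$ statistical queries of tolerance $\delta/T$. So our theorem lowers the query complexity in that stronger model as well. Unlike those works, we do not bound the running time.

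The core of our proof concerns set disjointness under product distributions. Its communication complexity is $\tilde\Theta(n^{1/2})$ classically \cite{BFS} and $\tilde\Theta(n^{1/4})$ quantumly \cite{BGK}. We go below $1/4$ by using approximations that are small in mean square without being bounded pointwise.

\subsection{Overview of the Results}

\paragraph{CDFs Over a Grid}
Theorem~\ref{thm:main} gives the minimum of two bounds. One is displayed above. The other keeps the rate $\epsilon^{-3}$ and implies the bound of \cite{CLM}. Both are linear in $\log(K/\delta)$. Both also hold for the empirical CDF of a sequence chosen by an adaptive adversary, a setting solved for $n=1$ in \cite{OGKG}.

\paragraph{What Cannot Be Improved}
A standard parity argument (Proposition~\ref{prop:lower}) shows that any bound polynomial in $1/\epsilon$ is exponential in $n$. Hence a subexponential bound has to be superpolynomial in $1/\epsilon$, as ours is. We do not prove that $2/9$ is optimal.

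\paragraph{Bounded Densities and Fixed-Price Mechanisms}
The reductions of \cite{CLM} carry the new dependence on $n$ to both settings (Corollaries~\ref{cor:density} and~\ref{cor:price}).

\subsection{Challenges and Techniques}

Splitting one coordinate after another, as in \cite{CLM}, multiplies the number of hyperrectangles at every coordinate. We instead regard $\I[x\le y]$ as a matrix, and approximate it in mean square by a matrix of rank about $2^t$ when $x$ and $y$ are independent. Here $t\approx n^{2/9}$.

\paragraph{Covering the Violations}
Give $x$ to Alice and $y$ to Bob, and consider the coordinates with $x_i>y_i$. Either a short conversation shows that one almost surely exists, or one player's coordinates can be grouped into clusters with short descriptions. To prove this we adapt the sifting and positivity arguments of Kelley and Meka \cite{KM} and Kelley, Lovett and Meka \cite{KLM}. The adaptation treats the players asymmetrically, so that work can be shifted from one to the other. The outcome is a list of at most $t^{5/2}$ short tests, of which few are relevant to a typical pair.

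\paragraph{Adaptive Inclusion--Exclusion}
Polynomials of degree $t$ handle only about $t^2$ tests. We go further by expanding by inclusion--exclusion, while leaving unexpanded those clusters that the terms already chosen make likely. This is in the spirit of the container method \cite{KW}. There are few unexpanded clusters, and the expansion in the others converges quickly.

\paragraph{From Low Rank to Queries}
A determinant argument and the squaring trick of Bazzi and Razborov \cite{Baz,Raz} give upper and lower bounds on every orthant in terms of a few query points. We estimate these bounds with multiplicative weights, following the one-dimensional scheme of \cite{OGKG}.

\section{Preliminaries}

\subsection{Learning Multi-Dimensional CDFs}

In the \emph{stochastic} model the samples are i.i.d.\ and the target is their CDF. In the \emph{adversarial} model, $X_t$ may depend on the past but not on the learner's randomness in round $t$. The target is then $y\mapsto\frac1T\sum_{t\le T}\I[X_t\le y]$.

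We only query grid points. After rounding the samples up and rescaling, we may work in $\Omega=\{0,\dots,K\}^n$. Write $h(x,y)=h_y(x)=\I[x\le y]$. A product of functions $h_y$ is again of this form. Coordinate $i$ is \emph{violated} if $x_i>y_i$. We write $\log$ for $\log_2$.

For $A,B\ge1$, an \emph{$(A,B)$-system} consists of a set $\mathcal Q\subseteq\Omega$ with $|\mathcal Q|\le A$ and, for every $y\in\Omega$, functions $h_y^-\le h_y\le h_y^+$ on $\Omega$. Each $h_y^\pm$ must have the form $\sum_{q\in\mathcal Q}c^\pm_{y,q}h_q$ with $\sum_q|c^\pm_{y,q}|\le B$. The \emph{gap} of the system under a distribution $\mu$ is $\max_y\E_\mu[h^+_y-h^-_y]$.

\subsection{Rectangles and Protocols}

Communication protocols serve only as a proof device. Alice knows $x$ and Bob knows $y$. A \emph{rectangle} is the product of a set of $x$'s and a set of $y$'s. A deterministic protocol of cost $c$ partitions the pairs into at most $2^c$ rectangles, called its \emph{leaves}. A product distribution conditioned on a rectangle remains a product distribution. We ignore inputs of probability zero.

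The \emph{weight} of a function $G(x,y)$ is the least $\sum_R|c_R|$ over representations $G=\sum_Rc_R\I_R$ by rectangles. Weight is a submultiplicative norm. A bit computed at cost $c$ has weight at most $2^c$.

\begin{fact}[\cite{BCWZ}]\label{fact:and}
For integers $N,u\ge1$ there is a multilinear polynomial of degree $d\le N$, with $d=O(\sqrt{Nu})$, that is within $2^{-u}$ of $\mathrm{AND}$ on $\{0,1\}^N$.
\end{fact}

After an affine rescaling we may assume that it maps $\{0,1\}^N$ to $[0,1]$. By M\"obius inversion, its coefficients then have absolute sum at most $(2N+1)^d$. So the AND of $N$ bits, each computed at cost $c$, is within $2^{-u}$ of a $[0,1]$-valued function of weight $2^{O(\sqrt{Nu}\,(c+\log 2N))}$.

\section{Main Results and Proof Plan}

\begin{theorem}\label{thm:main}
Fix $\kappa>2/9$. In both the stochastic and the adversarial model, there is an algorithm that, given $n,K\ge1$ and $\epsilon,\delta\in(0,1/4]$, makes
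\[
\min\left\{\frac1{\epsilon^3}\Big(2+\min\Big\{\log K,\frac{\log(1/\epsilon)}n\Big\}\Big)^{O(n)},\ \exp\big(n^\kappa\log(n/\epsilon)^{O_\kappa(1)}\big)\right\}\cdot\log\frac K\delta
\]
queries. With probability at least $1-\delta$, its output is within $\epsilon$ of the target at every point of $\mathcal G_K$.
\end{theorem}

\begin{corollary}\label{cor:density}
If $\mathcal D$ has density at most $\sigma$, then $\exp(n^\kappa\log(n/\epsilon)^{O_\kappa(1)})\log(\sigma/\delta)$ queries give error $\epsilon$ on all of $[0,1]^n$ with probability $1-\delta$.
\end{corollary}
\begin{proof}
Use accuracy $\epsilon/2$ and $K=\lceil2\sigma n/\epsilon\rceil$. Rounding to the grid changes the CDF by at most $\sigma n/K$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $K=1$, $1\le j\le n$, $\epsilon<2^{-j-1}$ and $\delta\le1/3$. Every algorithm for the stochastic model needs at least $\frac13\binom nj$ queries. Consequently, a bound of the form $a(n)\epsilon^{-c}$ with $c$ constant has $a(n)=2^{\Omega(n)}$.
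\end{proposition}

The proposition is proved in the appendix. The main step towards Theorem~\ref{thm:main} is the following.

\begin{theorem}\label{thm:weight}
Fix $\alpha\in(0,1/10)$. Let $\ell\ge\log n$ be an integer that is sufficiently large in terms of $\alpha$. Let $X,Y$ be independent random vectors in $\{0,\dots,2^\ell-1\}^n$. There is a function $G$ of weight $\exp(n^{2/9+2\alpha}\ell^{O_\alpha(1)})$ with $\E[(h-G)^2]\le2^{-\ell}$.
\end{theorem}

Sections~\ref{sec:cover} and~\ref{sec:approx} prove Theorem~\ref{thm:weight}, and Section~\ref{sec:learn} deduces Theorem~\ref{thm:main}.

\section{Covering the Violated Coordinates}\label{sec:cover}

In Sections~\ref{sec:cover} and~\ref{sec:approx}, \emph{polylogarithmic} means at most $\ell^{O_\alpha(1)}$. We set
\[\eta=2^{-10\ell},\qquad C_0=\ell^{10},\qquad C=\ell^{32},\qquad\rho_0=1/(8C^2).\]

\subsection{Spread Sets Intersect}

On $\mathbb R^m$ we use $\langle a,b\rangle=\frac1m\sum_ia_ib_i$ and its norm. For a random vector $\xi$ and an event $A$, write $\xi^A=\E[\xi\mid A]$. Powers of vectors are taken entrywise.

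\begin{lemma}\label{lem:spread}
There is a polylogarithmic $D_0\ge\ell^2$ with the following property. Let $\sX,\sY\subseteq[m]$ be determined by $X$ and $Y$ respectively. Let $\xi=\I_\sX/p$ and $\zeta=\I_\sY/p'$, where $p,p'\in[2^{-12\ell},1]$. Suppose that $\langle\E\xi,\E\zeta\rangle\ge1/C$. Suppose also that all events $A$ of Alice and $B$ of Bob with probability at least $2^{-D_0}$ satisfy
\begin{equation}\label{eq:spread}
\|\zeta^B\|^2\le C,\qquad\langle(\xi^A)^{1+\alpha},\zeta^B\rangle\le C.
\end{equation}
Then some protocol of cost $D_0$ reaches, with probability at least $\rho_0$, a leaf on which $\sX\cap\sY=\emptyset$ has conditional probability at most $\eta$.
\end{lemma}

\begin{proof}
All entries of $\xi$ and $\zeta$ are at most $H=2^{12\ell}$. Let $r=50\ell$, and define $\beta$ by $24\beta\sqrt C=(4C)^{-8/\alpha}$. Choose polylogarithmic integers $R,D_1,D_2,D_0$ in this order, each sufficiently large in terms of the earlier parameters.

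\paragraph{Partitioning Bob's Inputs}
Let $Z$ be the set of inputs not yet assigned to a part, and suppose $\PP(Z)\ge H^{-3}$. Put $\iota=\beta^2/(32\sqrt C)$. For $0\le i\le\lceil\sqrt C/\iota\rceil$, let $a_i$ be the largest number such that, for some $\|u\|\le1$, the event $Z\cap\{\langle\zeta,u\rangle\ge a_i\}$ has probability at least $2^{-iD_2}\PP(Z)$. By \eqref{eq:spread}, $0\le a_i\le\sqrt C$. Hence $a_{i+1}\le a_i+\iota$ for some $i$. Take the event defining this $a_i$ as the next part $B$.

Let $B'\subseteq B$ have $\PP(B'\mid B)\ge2^{-D_1}$. Every unit vector $u'$ satisfies
\[\PP(\langle\zeta,u'\rangle>a_{i+1}\mid B')\le2^{D_1-D_2}\le\iota/H,\]
so $\|\zeta^{B'}\|\le a_i+2\iota$. Since $\langle\zeta^{B'},u\rangle\ge a_i$, we get $\|\zeta^{B'}-a_iu\|^2\le(a_i+2\iota)^2-a_i^2\le\beta^2/4$. This applies to $B$ too. With $v=\zeta^B$, it follows that
\begin{equation}\label{eq:centered}
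\|\zeta^{B'}-v\|\le\beta\qquad\text{whenever }B'\subseteq B\text{ and }\PP(B'\mid B)\ge2^{-D_1}.
\end{equation}
Repeat until $\PP(Z)<H^{-3}$. Every part has probability at least $2^{-D_0/2}$. For the next two steps, condition on one part $B$.

\paragraph{Bob's Centered Moments}
Let $\zeta'$ be an independent copy of $\zeta$. Put $\sigma=\|v\|^2+3\beta\sqrt C\in[\beta,4C]$. For a uniform tuple $I\in[m]^j$,
\[\E\langle\zeta,\zeta'\rangle^j=\E_I\Big(\E\prod_{i\in I}\zeta_i\Big)^2.\]
Appending one more uniform index multiplies the term of $I$ by $\|\zeta^{B'}\|^2$, where $B'=B\cap\{I\subseteq\sY\}$. By \eqref{eq:centered}, this factor is at most $\sigma$ unless $\PP(B'\mid B)<2^{-D_1}$. Thus
\[\E\langle\zeta,\zeta'\rangle^{j+1}\le\sigma\,\E\langle\zeta,\zeta'\rangle^j+2^{-2D_1}H^{2j+2},\]
and so $\E\langle\zeta,\zeta'\rangle^R\le2\sigma^R$. By Markov's inequality, $\langle\zeta,\zeta'\rangle>\sigma+\beta\sqrt C$ has probability at most $2(1+\beta/(4\sqrt C))^{-R}$. By \eqref{eq:centered}, the event $\langle\zeta-v,v\rangle<-\beta\sqrt C$ has probability less than $2^{-D_1}$. Therefore
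\[S:=\langle\zeta-v,\zeta'-v\rangle=\langle\zeta,\zeta'\rangle-\|v\|^2-\langle\zeta-v,v\rangle-\langle\zeta'-v,v\rangle\]
is at most $\beta'=6\beta\sqrt C$, except with probability $(\beta'/H^2)^{r+1}$. As $|S|\le H^2$, its positive part satisfies $\E S_+^{r+1}\le2(\beta')^{r+1}$.

Put $b_I=\E\prod_{i\in I}(\zeta_i-v_i)$. For tuples of any length $j$ we have $\E S^j=\E_Ib_I^2\ge0$. Since $r+1$ is odd, this gives $\E|S|^{r+1}\le4(\beta')^{r+1}$. For tuples of length $r$ we conclude that
\begin{equation}\label{eq:bI}
\E_I|b_I|\le(\E S^r)^{1/2}\le(4\beta')^{r/2}=(4C)^{-4r/\alpha}.
\end{equation}

\paragraph{Mixed Moments}
Put $a_I=\E\prod_{i\in I}\xi_i$. We claim that $\E_I[a_I^{1+\alpha}|b_I|]\le(4C)^r$. Bound $|b_I|$ by $\E\prod_{i\in I}(\zeta_i+v_i)$ and expand this into $2^r$ products. In each product, append the indices one at a time. A new index multiplies the current term by $\langle(\xi^A)^{1+\alpha},\zeta^{B'}\rangle$. Here $A$ is the event that $\sX$ contains the earlier indices. If the new factor is $v$, then $B'=B$. Otherwise $B'$ is the part of $B$ on which $\sY$ contains the earlier indices that carry a factor $\zeta$.

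By \eqref{eq:spread}, the multiplier is at most $C$ unless $A$ or $B'$ has unconditional probability below $2^{-D_0}$. The exceptional terms contribute at most $2^{-D_0/2}H^{3r}\le1$ per step. So each product contributes at most $(2C)^r$, which proves the claim. H\"older's inequality and \eqref{eq:bI} now give
\begin{equation}\label{eq:mixed}
\E\langle\xi,\zeta-v\rangle^r=\E_I[a_Ib_I]\le\big(\E_I[a_I^{1+\alpha}|b_I|]\big)^{\frac1{1+\alpha}}\big(\E_I|b_I|\big)^{\frac\alpha{1+\alpha}}\le(4C)^{-r}.
\end{equation}

\paragraph{The Protocol}
Bob names his part $B$. Alice says whether she lies in $A_B=\{\langle\xi,\zeta^B\rangle\ge1/(2C)\}$. By \eqref{eq:mixed} and Markov's inequality, $\PP(A_B,\ \sX\cap\sY=\emptyset\mid B)\le2^{-r}\le\eta H^{-3}$. So each leaf $A_B\times B$ with $\PP(A_B)\ge H^{-3}$ is as required.

The other leaves contribute at most $1/(2C)+2/H\le3/(4C)$ to $\E\langle\xi,\zeta\rangle\ge1/C$. On a leaf of the first kind, the conditional mean is at most $\langle1+(\xi^{A_B})^{1+\alpha},\zeta^B\rangle\le2C$. Hence these leaves have total probability at least $1/(8C^2)$.
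\end{proof}

Call a rectangle \emph{settled} if $h=1$ has conditional probability at most $\eta$ on it. Call a product distribution \emph{$\rho$-stable} if no protocol of cost $3D_0$ reaches a settled leaf with probability at least $\rho$. To \emph{stabilize} means to run such protocols for as long as the current rectangle is neither settled nor $\rho$-stable. We stop after $O(\ell/\rho)$ runs, which leaves probability at most $\eta$ in other rectangles. The cost is $O(\ell D_0/\rho)$.

\subsection{Building Items}

An \emph{item} $j$ has an owner, who is Alice or Bob. It has an event $E_j$ on the owner's input, on which the owner is said to \emph{hold} $j$. It also has a fixed set $U_j$ of coordinates, and a subset $W_j\subseteq U_j$ determined by the other player's input.

Let $m\le2^\ell$ be a power of two, and let $F:(0,1]\to[1,\infty)$. A \emph{type} consists of an owner and powers of two $\pi,p_A,p_B\in(2^{-12\ell},1]$ and $s\in[1,m]$. There are at most $N=(12\ell)^4$ types. Put $q=\max\{p_A,p_B\}$ and $F=F(q)$. The \emph{dense} player is Alice if $p_A>p_B$, and Bob otherwise. A type is dense if that player owns it, and \emph{sparse} otherwise. Define
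\[\pd=\max\Big\{1,\frac{\sqrt{m/s}}F\Big\},\qquad\ps=\Big(\frac m{s\pd}\Big)^{1/(1+\alpha)},\qquad M=\frac m{4Ns\phi},\]
where $\phi=\pd$ for dense types and $\phi=\ps$ for sparse types. Since $1\le\pd\le m/s$, we have $\phi\ge1$ and
\begin{equation}\label{eq:M}
\sum_{\text{types}}Ms\le\frac m4,\qquad M\le\frac{F\sqrt{m/s}}{4N}\ \text{ (dense)},\qquad M\le\frac{(m/s)^\alpha\pd}{4N}\ \text{ (sparse)}.
\end{equation}

\begin{lemma}\label{lem:cover}
Let the distribution be $\rho$-stable with $\rho\le\rho_0$, and let $V$ be a set of at most $m$ coordinates. There are a set $V'\subseteq V$ with $|V'|\le m/4$, sets of \emph{bad} inputs for the two players of total probability at most $1/(100\ell)$, and at most $2^{2D_0}$ items, each with a type and with $|U_j|=s$, such that the following hold.
\begin{enumerate}
\item[(a)] Except with probability $\eta$, if neither input is bad, then every violated coordinate in $V\setminus V'$ lies in $W_j$ for some held item $j$.
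\item[(b)] An input that is not bad holds fewer than $M$ items of each type.
\item[(c)] For each type, $\E\sum_{j\text{ held}}|W_j|=O(\ell^2Msq)$.
\item[(d)] For each dense type with $M\ge1$, we have $\E\,\#\{j\text{ held}:W_j\ne\emptyset\}\le4\rho M/(q\pd)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We maintain \emph{live} pairs $(x,i)$ and $(y,i)$. At first all pairs with $i\in V$ are live and $V'=\emptyset$. Let $\pi_i$ be the probability that $(X,i)$ and $(Y,i)$ are both live and $i$ is violated. We run phases $\pi=1,\frac12,\dots,2\eta/m$. At the start of phase $\pi$, every $i\in V\setminus V'$ has $\pi_i\le\pi$. Call such an $i$ \emph{heavy} if $\pi_i>\pi/2$.

While more than $m/(50\ell)$ coordinates are heavy, we create an item as described below. Then we move the remaining heavy coordinates to $V'$. There are at most $11\ell$ phases, so $|V'|\le m/4$.

\paragraph{Reduction to Sets}
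At the start of a phase, give each live pair $(x,i)$ a \emph{level}. This is the power of two $p$ with
\[p/2<\PP\big((X,i)\text{ is live and }X_i\ge x_i\big)\le p.\]
Define Bob's levels in the same way, using $Y_i\le y_i$. For each player and coordinate, the pairs of level at most $p$ have total probability at most $p$.

Let $i$ be heavy. Levels below $\pi/8$ contribute at most $\pi/4$ to $\pi_i$. So some levels $p_A,p_B\ge\pi/8$ contribute at least $\pi/(576\ell^2)$. Take one violating pair $x,y$ at these levels. All pairs with $X_i\ge x_i$ and $Y_i\le y_i$ also violate $i$. Hence
\begin{equation}\label{eq:levels}
\pi/(576\ell^2)\le p_Ap_B\le4\pi.
\end{equation}
The contribution is thus at least $2\vartheta p_Ap_B$, where $\vartheta=1/(5000\ell^2)$. Let $v_i$ be the least value such that Bob's live pairs of level $p_B$ with $y_i\le v_i$ have probability at least $\vartheta p_B$. Violations with $y_i<v_i$ contribute at most $\vartheta p_Ap_B$, and all the others have $x_i>v_i$. So Alice's live pairs of level $p_A$ with $x_i>v_i$ have probability at least $\vartheta p_A$.

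Keep the heavy coordinates with the most common $(p_A,p_B)$. Let $\sX$ consist of those $i$ for which $(X,i)$ is live, has level $p_A$, and satisfies $X_i>v_i$. Define $\sY$ likewise, with $p_B$ and $Y_i\le v_i$. Every element of $\sX\cap\sY$ is violated. Pad the coordinates to $m$ with dummies. Then $\xi=\I_\sX/p_A$ and $\zeta=\I_\sY/p_B$ satisfy $\langle\E\xi,\E\zeta\rangle=\Omega(\ell^{-7})\ge1/C$.

\paragraph{Finding a Cluster}
Suppose that for both players, for every event of probability at least $2^{-D_0}$ and every power of two $s\le m$, the $s$-th largest entry of the conditional mean vector is at most $C_0\phi$. We have $\frac sm\pd^2\le1$ and $\frac sm\ps^{1+\alpha}\pd=1$. Sort the entries and sum over the ranks $[s,2s)$. By the rearrangement inequality, both quantities in \eqref{eq:spread} are at most $(\ell+1)C_0^3\le C$, with the dense player in Bob's role. Lemma~\ref{lem:spread} then contradicts stability.

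So the supposition fails for one player. We describe the case of Alice. For Bob, reverse the order of the values. There are an event $E$ with $\PP(E)\ge2^{-D_0}$ and a set $U$ of $s$ coordinates with
\[\PP(i\in\sX\mid E)\ge\gamma:=C_0p_A\phi\qquad\text{for all }i\in U.\]
Bad inputs will have no live pairs. Removing them from $E$ preserves this inequality and leaves $\PP(E)\ge\gamma2^{-D_0}$.

For $i\in U$, let $\mu_i$ be an attained median of $X_i$ given $E$ and $i\in\sX$. Create an item of type (Alice, $\pi,p_A,p_B,s$) with $E_j=E$, $U_j=U$ and
\[W_j=\{i\in U:(Y,i)\text{ is currently live and }Y_i<\mu_i\}.\]
Delete the live pairs $(x,i)$ with $x\in E$, $i\in U\cap\sX$ and $x_i\le\mu_i$. If an input now holds at least $M$ items of this type, declare it bad and delete all its pairs. Each step deletes a pair, so the process ends.

\paragraph{Verifying the Properties}
A step deletes at least $\PP(E_j)\gamma s/2$ pairs of level $p_A$ in expectation. The phase began with at most $p_Am$ such pairs in expectation. So each type satisfies
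\[\sum_j\PP(E_j)\le\frac{2m}{C_0s\phi}=\frac{8NM}{C_0}\le M.\]
This bounds the number of items by $Nm2^{D_0+12\ell}\le2^{2D_0}$. By Markov's inequality, it bounds the probability of the bad inputs by $8N^2/C_0\le1/(100\ell)$. Property (b) holds by construction.

For (a), let $i\in V\setminus V'$ be violated and let neither input be bad. If $(x,i)$ or $(y,i)$ was ever deleted, then $i\in W_j$ for the item that deleted the first of them. Otherwise both are live at the end, which has probability at most $\eta/m$ for each $i$.

For (c), note that $\mu_i$ is the value of a pair of level $p_A$. Hence $\PP(i\in W_j)\le2\pi/p_A$, which is $O(\ell^2q)$ by \eqref{eq:levels}. Now use the independence of $E_j$ and $W_j$.

For (d), note that every input holds at most $\lceil M\rceil\le2M$ items of the type. Draw a uniform index in $[\lceil M\rceil]$. The owner names the held item with that index, if there is one. The other player sends some $i\in W_j$ with its value, and the owner says whether $i$ is violated. For a fixed input of the other player with $W_j\ne\emptyset$, this $i$ is violated with probability at least $\gamma/2$ given $E_j$. So a violation is found with probability at least $\gamma/(4M)$ times the expectation in (d). Fix the best index. By stability this probability is below $\rho$. Finally, $\gamma\ge q\pd$ for a dense type.
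\end{proof}

\subsection{Testing a Set of Coordinates}

A \emph{test} is a protocol of polylogarithmic cost whose accepting leaves are all settled. Combined with Grover search, the next lemma corresponds to the $n^{1/4}$ bound of \cite{BGK}.

\begin{lemma}\label{lem:tests}
Let $m\le2^\ell$ be a power of two and let $|V|\le m$. Under every product distribution there are at most $m^{1/2+\alpha}$ tests such that, except with probability $\ell^2m\eta$, some test accepts whenever $V$ contains a violated coordinate.
\end{lemma}

\begin{proof}
We use induction on $m$. If $m\le2$, one test compares the values directly.

Otherwise all tests begin in the same way. The players stabilize with $\rho=\rho_0$ and accept on a settled rectangle. On a stable rectangle they apply Lemma~\ref{lem:cover} with $F=1$ and say whether they are bad. If one is, they start again in the resulting rectangle, at most $O(\ell)$ times. If this opening does not finish, they reject.

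Next come several branches. One branch applies the induction hypothesis to $V'$. For each type and each positive integer $a\le M$, there is a branch in which the owner names the $a$-th held item $j$, rejecting if there is none, and the hypothesis is applied to $U_j$. The hypothesis is always applied to the distribution conditioned on the current rectangle. Types with $M\ge1$ have $s\le m/4$. So the recursion has depth at most $\ell$, and the cost is polylogarithmic.

By \eqref{eq:M}, the number of tests is at most
\[(m/4)^{1/2+\alpha}+\sum_{\text{types}}Ms^{1/2+\alpha}\le\big(\tfrac12+\tfrac14\big)m^{1/2+\alpha}.\]
The error is at most $O(\ell\eta)+\ell^2\eta\,(m/4+\sum Ms)\le\ell^2m\eta$.
\end{proof}

\section{From Items to a Low-Weight Approximation}\label{sec:approx}

\subsection{Adaptive Inclusion--Exclusion}

Let $r\ge10$ and $2\le\tau\le2^r$ be integers. Consider at most $2^r$ items, divided into at most $r$ \emph{classes}. Each class $c$ has an owner, who always holds at most $M_c$ of its items. The other player's input determines which of its items are \emph{active}. Let $z_j$ indicate that $j$ is held and active, and put $k_c=\sum_{j\in c}z_j$. Each item $j\in c$ has a bit $f_j$, which is the OR of at most $w_c$ protocols of cost $r$. Here $M_c$ and $w_c$ are positive integers. Let $g=\prod_j(1-z_jf_j)$.

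\begin{lemma}\label{lem:expand}
Suppose that, under a product distribution, every class has $\E k_c\le\Lambda_c$, where
\[0<\Lambda_c\le\tau,\qquad w_c\le\tau,\qquad M_cw_c\le\tau^{5/2},\qquad\Lambda_cM_c\le\tau^3.\]
Then there are a protocol of cost $\tau r^{O(1)}$, a union $\mathcal S$ of its leaves with $\PP(\mathcal S)\ge1/2$, and a function $G$ of weight $2^{\tau r^{O(1)}}$ such that $\E[\I_{\mathcal S}(g-G)^2]\le2^{-r}$.
\end{lemma}

\begin{proof}
Let $d=O(\sqrt{\tau r})$ be the degree in Fact~\ref{fact:and} for $\tau$ bits and error $2^{-2r}$. Put $D=2400r^2d$ and $u=3rD$.

\paragraph{Regularizing the Inputs}
Choose a partition $\Pi$ of Alice's inputs that minimizes
\[\frac{\mathrm H(\Pi)}\tau+\sum_{c\text{ owned by Alice}}\frac1{M_c}\sum_{j\in c}\mathrm H\big(\I[j\text{ held}]\mid\Pi\big),\]
where $\mathrm H$ is entropy in nats. Comparison with the trivial partition gives $\mathrm H(\Pi)=O(\tau r^2)$. By Markov's inequality, $2^{O(\tau r^2)}$ \emph{large} parts cover probability at least $0.9$.

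Within a part, let $p_j$ be the probability of holding $j$. Let $p'_j$ be the same probability given a sub-event of relative probability $\nu$. Splitting off this sub-event does not lower the objective, and the binary entropy of $\nu$ is at most $\nu\ln(e/\nu)$. Therefore $\sum_{j\in c}\mathrm{KL}(p'_j\|p_j)\le(M_c/\tau)\ln(e/\nu)$. The variational formula for KL divergence gives $p'_j\le\mathrm{KL}(p'_j\|p_j)+2p_j$. Take the sub-event to be the one displayed below. For every $J\subseteq c$ and $a\ge0$, with $p(J)=\sum_{j\in J}p_j$, we obtain
\begin{equation}\label{eq:tail}
\PP\big(\text{more than }2p(J)+aM_c/\tau\text{ items of }J\text{ are held}\big)\le e^{1-a}.
\end{equation}
Partition Bob's inputs in the same way.

Given a pair of parts, call an input \emph{light} if, for each class $c$ of the other player, the set $J$ that it activates has $p(J)\le20r\Lambda_c$. The overall mean of $p(J)$ is $\E k_c$. So both inputs are light with probability at least $0.95$. From now on, condition on a pair of large parts.

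\paragraph{Reserved Items}
For each sequence $I$ of at most $D$ distinct items we define a rectangle $R_I=A_I\times B_I$. Let $R_\emptyset$ consist of the light pairs. Suppose $R_I$ is defined and $|I|<D$. For a class $c$ of Alice, sort its items by decreasing
\[v_j=\PP(j\text{ is active}\mid B_I),\]
with $v_j=0$ if $B_I$ is empty. The first $\beta_c=\lceil uM_c/\tau\rceil$ items that she holds in this order are \emph{reserved at $I$}. Her input is \emph{$I$-regular} if, in each of her classes, she holds at most $2p(J)+\beta_c$ items of every initial segment $J$. For an item $j$ of Alice, let
\[A_{Ij}=A_I\cap\{I\text{-regular, holds }j,\ j\text{ not reserved at }I\},\qquad B_{Ij}=B_I\cap\{j\text{ active}\}.\]
The definitions for Bob are symmetric.

An $I$-regular input holds at most $2p(J)$ unreserved items of each initial segment $J$. By summation by parts, the values $v_j$ of these items add up to at most $2\sum_{j\in c}p_jv_j$. This is at most $40r\Lambda_c$, because $B_I$ consists of light inputs. Thus every class satisfies
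\begin{equation}\label{eq:step}
\sum_{j\in c}\PP(R_{Ij})\le40r\Lambda_c\,\PP(R_I).
\end{equation}
Let $R^\star$ be the rectangle of light inputs that are $I$-regular for all $I$. By \eqref{eq:tail}, regularity fails with probability at most $2^{rD+r}e^{1-u}\le0.01$. In the protocol, the players name their large parts and say whether they lie in $R^\star$. The union $\mathcal S$ of the rectangles $R^\star$ has probability at least $1/2$. It remains to approximate $g$ on $R^\star$. Below, $\|f\|_2^2=\E[\I_{R^\star}f^2]$.

\paragraph{The Expansion}
Let $k=\sum_jz_jf_j$, so that $g=\I[k=0]$. Throw $k$ balls uniformly into $\tau$ bins. Apply the polynomial of Fact~\ref{fact:and} to the bits ``the bin is empty'', and take expectations. This gives coefficients $\lambda_a$, independent of $k$, with
\begin{equation}\label{eq:bins}
\Big|g-\sum_{a=0}^d\lambda_a(1-a/\tau)^k\Big|\le2^{-2r},\qquad\sum_a|\lambda_a|\le2^{3rd}.
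\end{equation}

Fix $\theta\le d/\tau$ and give the items independent uniform times in $[0,1]$. Then $(1-\theta)^k$ is the expectation of the product of $1-z_jf_j$ over the held items with time at most $\theta$. Scan these items in order of time, starting from $I=\emptyset$. If $j$ is reserved at $I$, \emph{keep} its factor. Otherwise branch into the terms $1$ and $-z_jf_j$, and append $j$ to $I$ in the second branch. Stop a branch when $|I|=D$.

A branch is determined by its final $I$, whose times must be increasing and at most $\theta$. A stopped branch has absolute value at most $\I_{R_I}$. So, in expectation over the times, the stopped branches contribute at most
\[Z=\frac{(d/\tau)^D}{D!}\sum_{|I|=D}\I_{R_I}.\]
A completed branch has the value
\begin{equation}\label{eq:branch}
(-1)^{|I|}\,\I_{R_I}\prod_{j\in I}f_j\prod_{j\text{ kept}}(1-z_jf_j).
\end{equation}

Fix the inputs and the times of $I$. These times cut $[0,\theta]$ into windows. In each window at most $\beta_c$ items of class $c$ are reserved. So the number of kept items of class $c$ is a sum of independent indicators with mean at most $\theta\beta_c$. It exceeds $n_c=\lceil2\theta\beta_c+u\rceil$ with probability at most $e^{\theta\beta_c}2^{-n_c}\le2^{-u}$.

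Given all the times, each owner knows which of its items are kept. Restrict the last product in \eqref{eq:branch} to the first $n_c$ kept items of each class. It becomes an AND of
\[\sum_cn_cw_c\le r^{O(1)}\sum_c\Big(\frac{M_c}\tau+\sqrt\tau\Big)w_c\le r^{O(1)}\tau^{3/2}\]
bits. Each bit has cost $O(r)$: the owner names an item, the other player says whether it is active, and they run one of its protocols. Replace this AND by its approximation with error $2^{-u}$. Since $u\le r^{O(1)}\sqrt\tau$, the approximation has weight $2^{\tau r^{O(1)}}$. Likewise each $f_j$ is within $2^{-u}/D$ of a $[0,1]$-valued function of weight $2^{\tau r^{O(1)}}$, but we need the product of up to $D$ of them at the same weight. For this we approximate each $f_j$ only within $1/3$, at weight $2^{\sqrt\tau\,r^{O(1)}}$, and use Sherstov's robust polynomials \cite{She}: for all $D',u$ there is a polynomial of degree $O(D'+u)$ that is within $2^{-u}$ of $\mathrm{AND}(b)$ at every point within $\ell_\infty$-distance $1/3$ of $b\in\{0,1\}^{D'}$. This polynomial is bounded by $2$ on $[-\frac13,\frac13]^{D'}$. By interpolation on that cube, its coefficients have absolute sum $(D'+u)^{O(D'+u)}$. Hence $\prod_{j\in I}f_j$ is within $2^{-u}$ of a function of weight $2^{u\sqrt\tau\,r^{O(1)}}=2^{\tau r^{O(1)}}$.

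Make both replacements in \eqref{eq:branch}, sum over the at most $2^{rD}$ sequences, and average over the times. We get a function $G_\theta$ of weight $2^{\tau r^{O(1)}}$ such that, on $R^\star$,
\begin{equation}\label{eq:Gtheta}
|(1-\theta)^k-G_\theta|\le2^{rD}(r+2)2^{-u}+Z\le2^{-D}+Z.
\end{equation}

\paragraph{Bounding the Remainder}
Let $K_c=40r\Lambda_c+5rM_c/\tau$, so that $\Lambda_cK_c\le45r\tau^2$. By \eqref{eq:tail}, $\PP(R^\star,\ k_c>K_c)\le e^{1-5r}$. We construct a $[0,1]$-valued cutoff $\chi_c$ that is at least $1-2^{-u}$ when $k_c\le K_c$, and at most $2^{-u}$ when $k_c>100K_c$.

If $M_c\le100K_c$, take $\chi_c=1$. Otherwise draw $\lceil M_c/(10K_c)\rceil\le\tau$ independent uniform indices in $[M_c]$. Approximate within $0.1$ the indicator that none of the held items with these indices is active, and average over the draw. The result $\psi\in[0,1]$ has weight $2^{O(r\sqrt\tau)}$. It is at least $2/3$ when $k_c\le K_c$, and at most $1/3$ when $k_c>100K_c$. Let $\chi_c$ be the probability that a majority of $O(u)$ coins of bias $\psi$ show heads. Then $\chi=\prod_c\chi_c$ has weight $2^{\tau r^{O(1)}}$.

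Group the sequences in $Z$ by their classes $c_1,\dots,c_D$. By \eqref{eq:step}, the sum of $\I_{R_I}$ over one group has mean at most $\prod_i40r\Lambda_{c_i}$. Where all $k_c\le100K_c$, this sum is at most $\prod_i100K_{c_i}$. Its second moment on that event is at most the product of these two bounds. Elsewhere $\chi Z\le2^{rD-u}\le2^{-D}$. Hence
\[\|\chi Z\|_2\le2^{-D}+\frac{(d/\tau)^D}{D!}\Big(\sum_c\sqrt{4000r\Lambda_cK_c}\Big)^D\le2^{-D}+\Big(\frac{425er^2d}D\Big)^D\le2^{1-D}.\]
Take $G=\chi\sum_a\lambda_aG_{a/\tau}$ on $R^\star$. By \eqref{eq:bins} and \eqref{eq:Gtheta},
\[\|g-G\|_2\le\|1-\chi\|_2+2^{-2r}+2^{3rd}\cdot3\cdot2^{-D}\le2^{-r}.\]
Summing over the pairs of large parts proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weight}}

Let $t=\lceil\max\{(2n)^{2/9},1/\rho_0\}\rceil$ and
\[F(q)=\min\big\{t^{1/4},\ \max\{1,\ q^{1/2}t^{3/4}\}\big\}.\]
We write $\lesssim$ for an inequality up to a factor $n^{2\alpha}\ell^{O_\alpha(1)}$. We first approximate $h$ on leaves of total probability at least $1/3$.

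\paragraph{Collecting Items}
Start with $V=[n]$, and let $m$ be the least power of two with $m\ge n$. Then $m\le t^{9/2}$. A \emph{stage} proceeds as follows.
\begin{enumerate}
\item Stabilize with $\rho=1/t$. On a settled rectangle, set $G=0$ and stop. Abandon the rectangles that end up neither settled nor stable.
\item Apply Lemma~\ref{lem:cover}. The players say whether they are bad. If either is, abandon the resulting rectangle.
\item The players name all held items of the types with $M\le t$. Replace $V$ by the union of $V'$ and the sets $U_j$ of the named items. Replace $m$ by $m/2$.
\end{enumerate}
By \eqref{eq:M}, the bound $|V|\le m$ is maintained. So $V$ is empty after at most $\ell+1$ stages. The total cost is $\lesssim t$, and the abandoned probability is at most $0.02$.

\paragraph{Forming Classes}
We form one class for each stage, each type with $M>t$, and each power of two $\beta\in[1,s]$. It contains a copy of each item of that type. The copy of $j$ is active when $\beta/2<|W_j|\le\beta$.

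If $\beta\le s^{1/2+\alpha}$, then $f_j$ checks the elements of $W_j$ for a violation, with one protocol per element. Otherwise $f_j$ is the OR of the tests of Lemma~\ref{lem:tests} for $U_j$, under the stable distribution of that stage conditioned on $E_j$. Either way $f_j$ uses $w\le\min\{\beta,s^{1/2+\alpha}\}$ protocols.

Define $g=\prod_j(1-z_jf_j)$ on each leaf that completes all stages. Every violated coordinate leaves $V$ at some stage. By Lemma~\ref{lem:cover}(a), up to probability $\eta$ it then lies in $W_j$ for a held item that was not named. Given $E_j$, the tests for $U_j$ miss a violation with probability at most $\ell^2s\eta$. They accept while $h=1$ with probability at most $s\eta$. In each stage $\sum_j\PP(E_j)|U_j|\le m$. So the probability of completing all stages with $g\ne h$ is at most $2^{-5\ell}$.

\paragraph{Checking the Parameters}
For a class, let $\Lambda$ be the expected number of held active items under the stable distribution of its stage. We claim that
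\begin{equation}\label{eq:key}
Mw\lesssim t^{5/2},\qquad\text{and either}\quad Mw\lesssim t^2\quad\text{or}\quad\Lambda Mw\lesssim t^3.
\end{equation}

Suppose first that the type is dense and $F>1$. Then $F^2\le qt^{3/2}$. By \eqref{eq:M}, $Mw\lesssim F\sqrt m\le t^{5/2}$. By Lemma~\ref{lem:cover}(d),
\[\Lambda\le\frac{4M}{tq\pd}\le\frac m{tqs\pd^2}\le\frac{F^2}{tq}\le t^{1/2}.\]
So \eqref{eq:key} holds.

In all other cases, \eqref{eq:M} gives $M\sqrt s\le m^{1/2+\alpha}/F$. For sparse types this uses $M>t>m^\alpha$, which forces $\pd>1$. Thus $Mw\lesssim t^{9/4}/F$. If $F=t^{1/4}$, we are done. Otherwise $F^2\ge qt^{3/2}$, and Lemma~\ref{lem:cover}(c) gives $\Lambda=O(\ell^2Msq/\beta)$. As $w\le\beta$,
\[\Lambda Mw=O(\ell^2M^2sq)\lesssim mq/F^2\le t^3.\]
This proves \eqref{eq:key}. The number of classes is polylogarithmic. By Markov's inequality, after abandoning leaves of total probability at most $0.1$, the bounds \eqref{eq:key} hold for the conditional expectations on every remaining leaf.

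\paragraph{Putting Everything Together}
Fix a remaining leaf, and round each $M$ down to an integer, so that $M\ge t$. Let $\sigma\ge1$ be the factor hidden in \eqref{eq:key}. Put $\tau=\lceil2\sigma t\rceil$, and let $r\ge10\ell$ be a sufficiently large polylogarithm.

The classes with $Mw\le\sigma t^2$ contribute to $g$ an AND of at most $r\sigma t^2$ bits of cost $O(r)$. By Fact~\ref{fact:and}, this factor is within $\eta$ of a $[0,1]$-valued function of weight $2^{\tau r^{O(1)}}$.

Every other class has $\Lambda\le t$ and $\Lambda Mw\le\sigma t^3$. If $w\le t$, it meets the conditions of Lemma~\ref{lem:expand}. If $w>t$, split each item into at most $2w/t$ copies with at most $t$ protocols each. The new parameters satisfy
\[w'=t,\qquad M'\le2Mw/t\le2\sigma t^{3/2},\qquad\Lambda'\le2\Lambda w/t\le2\sigma t^2/M\le2\sigma t,\]
and these meet the conditions too. Apply Lemma~\ref{lem:expand}, abandon the complement of $\mathcal S$, and multiply the two approximations.

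We have defined $G$ on leaves of total probability at least $1/3$, with total squared error at most $2^{-4\ell}$. The cost and the logarithm of the weight are both $\lesssim t$. Repeat the construction inside each abandoned rectangle, for $3\ell$ rounds, and set $G=0$ on what is left. The logarithm of the weight remains $\lesssim t$. The squared error is at most $3\cdot2^{-4\ell}+(2/3)^{3\ell}\le2^{-\ell}$. \qed

\section{From Approximations to Estimates}\label{sec:learn}

\subsection{Constructing Systems}

\begin{lemma}\label{lem:sys1}
For every $\kappa>2/9$ and every distribution $\mu$ on $\Omega$, there is an $(A,B)$-system with gap at most $\epsilon$ and $A,B\le\exp(n^\kappa\log(n/\epsilon)^{O_\kappa(1)})$.
\end{lemma}

\begin{proof}
In each coordinate $i$, split $\{0,\dots,K\}$ into intervals according to the value of $\lfloor2n\mu(x_i\le v)/\epsilon\rfloor$. Let $\Omega'$ be the product of the sets of endpoints, each of which has size $O(n/\epsilon)$. Every $y$ lies between points $y'\le y''$ of $\Omega'$ with $\E_\mu[h_{y''}-h_{y'}]\le\epsilon/2$. It therefore suffices to bracket each $y\in\Omega'$ with gap $\epsilon/4$. Rounding $x$ up to $\Omega'$ does not change these $h_y$. After relabeling the values, Theorem~\ref{thm:weight} applies with $\ell=O_\kappa(\log(n/\epsilon))$.

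Put $\gamma=\epsilon/(8n^3)$. A function of weight $W$ is within mean square $W^2/R$ of a function of rank $R$: sample $R$ rectangles in proportion to their absolute coefficients, and average. So there is $R=\exp(n^\kappa\log(n/\epsilon)^{O_\kappa(1)})$ such that, for every distribution of $y$ on $\Omega'$, the matrix $h$ is within mean square $\gamma/4$ of rank $R$.

Choose points $q_1,q_2,\ldots\in\Omega'$, with repetitions allowed, for as long as the next one can satisfy
\[\min_c\Big\{\Big\|h_{q_j}-\sum_{i<j}c_ih_{q_i}\Big\|_{L^2(\mu)}^2+\sum_ic_i^2\Big\}>\gamma.\]
Let $\Gamma$ be the Gram matrix of $h_{q_1},\dots,h_{q_N}$. Gram--Schmidt applied to the vectors $(h_{q_j},e_j)$ gives $\det(I+\Gamma)\ge(1+\gamma)^N$. Use the rank bound with $y$ uniform on this list. It shows that the eigenvalues of $\Gamma$ after the first $R$ sum to at most $N\gamma/4$. Hence
\[N\gamma/2\le\ln\det(I+\Gamma)\le R\ln(1+N)+N\gamma/4,\]
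and so $N\le(4R/\gamma)^2$. When the process stops, every $h_y$ with $y\in\Omega'$ is within $\sqrt\gamma$ in $L^2(\mu)$ of some $\tilde h_y=\sum_ic_ih_{q_i}$ with $\sum_i|c_i|\le\sqrt N$.

Now we use the trick of \cite{Baz,Raz}. Let $b_i=\I[x_i>y_i]$ and $y^i=(y_1,\dots,y_{i-1},K,\dots,K)$. Then $1-h_y=\sum_ib_ih_{y^i}$. Define
\[h_y^+=\Big(1-\sum_ib_i\tilde h_{y^i}\Big)^2,\qquad h_y^-=1-\sum_ib_ih^+_{y^i}.\]
All $b_i$ vanish where $h_y=1$. Therefore $h_y^+-h_y=(\sum_ib_i(h_{y^i}-\tilde h_{y^i}))^2$, which is nonnegative and has mean at most $n^2\gamma$. Consequently $h_y-h_y^-$ is nonnegative and has mean at most $n^3\gamma$.

Both functions expand into products of at most two $h_{q_i}$ and at most three single-coordinate thresholds from $\Omega'$. The number of such products and the coefficient sums are polynomial in $N$ and $n/\epsilon$.
\end{proof}

The next construction is a weight-balanced form of the hierarchical decomposition in \cite{CLM}.

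\begin{lemma}\label{lem:sys2}
Let $L=\log(1/\epsilon)$. For every $\mu$ there is a $(B/\epsilon,B)$-system with gap at most $\epsilon$, where $B=(2+\min\{\log K,L/n\})^{O(n)}$.
\end{lemma}

\begin{proof}
If $L/n\ge\log(K+1)$, take $\mathcal Q=\Omega$. Otherwise let $m=\lceil L+6n\log(2+L/n)\rceil$, and note that $\binom{m+n}n\le(2+L/n)^{6n}$.

Build a tree whose nodes are triples $(S,i,j)$, where $S$ is a box. The root is $(\Omega,1,0)$, and a node is a leaf if $i=n+1$ or $j=m$. At any other node, let $v$ be a $\mu$-median of $x_i$ in $S$. Its children are
\[(S\cap\{x_i<v\},i,j+1),\qquad(S\cap\{x_i>v\},i,j+1),\qquad(S\cap\{x_i\le v\},i+1,j).\]
Then $\mu(S)\le2^{-j}$ at every node, and there are at most $2^m\binom{m+n}n$ leaves.

Given $y$, visit the first child if $y_i<v$, and the other two children otherwise. At most $\binom{m+n}n$ leaves are visited. Their boxes are disjoint and cover $\{x\le y\}$, and those with $i=n+1$ lie inside this set. Let $h_y^-$ be the indicator of the union of the latter boxes, and $h_y^+$ that of all visited boxes. The gap is at most $2^{-m}\binom{m+n}n\le\epsilon$. Finally, the indicator of a box is a signed sum of at most $2^n$ functions $h_q$.
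\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that every $\mu$ admits an $(A,B)$-system with gap at most $\epsilon$. The $(A,B)$-systems form a compact set. By the minimax theorem, for every distribution $\pi$ on $\Omega$ there is a random system with
\begin{equation}\label{eq:minimax}
\E_{\text{system}}\E_{y\sim\pi}[h_y^+(x)-h_y^-(x)]\le\epsilon\qquad\text{for every }x\in\Omega.
\end{equation}
Let $\lambda=\epsilon/(4AB^2)$ and $T=\lceil\ln(3|\Omega|/\delta)/(\lambda\epsilon)\rceil$. In round $t$ the algorithm does the following.
\begin{enumerate}
\item Let $\pi_t(y)$ be proportional to $\exp(\lambda\sum_{s<t}(P_s^+(y)-P_s^-(y)))$. Draw a system as in \eqref{eq:minimax} for $\pi_t$.
\item Query a uniformly random $q\in\mathcal Q$.
\item For every $y$, set $P_t^\pm(y)=|\mathcal Q|\,c^\pm_{y,q}\,h_q(X_t)$.
\end{enumerate}
It outputs $\frac1T\sum_tP_t^-(y)$, clipped to $[0,1]$.

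Given the past, $X_t$ and the system, $P_t^\pm(y)$ has mean $h_y^\pm(X_t)$ and second moment at most $AB^2$. Its absolute value is at most $AB$. Consider the three differences
\[P_t^+(y)-P_t^-(y),\qquad h_y(X_t)-P_t^+(y),\qquad P_t^-(y)-h_y(X_t).\]
Each has second moment at most $4AB^2$ and absolute value at most $1/\lambda$. For each difference $\Delta_t(y)$, form the potential $\sum_y\exp(\lambda\sum_{s\le t}\Delta_s(y))$.

We use $e^z\le1+z+z^2$ for $|z|\le1$. By \eqref{eq:minimax}, the first potential grows in expectation by a factor of at most $1+2\lambda\epsilon$ per round. The other two differences have nonpositive means, so their potentials grow by a factor of at most $1+\lambda\epsilon$. By Markov's inequality, with probability $1-\delta$ the three time averages are at most $3\epsilon$, $2\epsilon$ and $2\epsilon$ for all $y$. The output is then within $5\epsilon$ of the empirical CDF.

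In the stochastic model, Hoeffding's inequality and a union bound put the empirical CDF within $\epsilon$ of the true one with probability $1-\delta$. Finally, $T=O(AB^2\epsilon^{-2}n\log(K/\delta))$. Rescaling $\epsilon$ and $\delta$ and using the better of Lemmas~\ref{lem:sys1} and~\ref{lem:sys2} proves the theorem. \qed

\section{Learning in Small Markets}

In the model of \cite{CLM}, an intermediary posts prices $p\in[0,1]^n$ to buyers and sellers with jointly distributed valuations. A trade occurs if all of them accept, and only this event is observed. The objective is the trade probability times a known function $f:[0,1]^n\to[0,1]$, which is $L$-Lipschitz in the $\ell_1$-norm for some $L\ge1$.

\begin{corollary}\label{cor:price}
For every $\kappa>2/9$, an $\epsilon$-optimal price vector can be found with probability $1-\delta$ from $\exp(n^\kappa\log(n/\epsilon)^{O_\kappa(1)})\log(L/\delta)$ rounds.
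\end{corollary}

\begin{proof}
We follow the reduction of \cite{CLM}. Reflecting the buyers' coordinates turns the trade probability into a CDF. Estimate it within $\epsilon/3$ on the grid with $K=\lceil3nL/\epsilon\rceil$, and maximize the estimated objective there. This loses at most $2\epsilon/3$ against the best grid point. Rounding any price vector to the grid in the agents' favor does not lower the trade probability, and it changes $f$ by at most $\epsilon/3$.
\end{proof}

\section{Open Problems}

\paragraph{The Exact Dependence on the Dimension}
For $\epsilon=1/n$, the sample complexity lies between $n^{\Omega(\log n)}$ and $\exp(n^{2/9+o(1)})$. For constant $\epsilon$, our lower bound does not even exclude a polynomial dependence on $n$.

\paragraph{Running Time}
Our algorithm keeps a weight for every grid point and finds its systems by exhaustive optimization. We do not know whether its running time can be brought down to its sample complexity.

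\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
This is the parity construction used for statistical queries \cite{Fel,GHRU}. For $|J|=j$, let $\mathcal D_J$ be uniform on the points of $\{0,1\}^n$ with even parity on $J$. A query asks whether the sample vanishes on some set $Q$. The answer is yes with probability $2^{-|Q|}$ under the uniform distribution, and $2^{-|Q|}(1+\I[J\subseteq Q])$ under $\mathcal D_J$.

Couple the two executions, with $J$ uniformly random. They first differ in a given round with probability at most $\max_Q2^{-|Q|}\binom{|Q|}j/\binom nj\le1/\binom nj$. The two CDFs are $2^{-j}>2\epsilon$ apart at $Q=J$. So the executions must differ with probability at least $1/3$, which gives the bound.

For the last claim, take $j=\lfloor n/2^{c+1}\rfloor$ and $\epsilon=2^{-j-2}$. Then $\binom nj\ge2^{(c+1)j}$, and so $a(n)\ge2^j/(3\cdot4^c)$.
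\end{proof}

\end{document}
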